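# Iterated super-representations: sharp convergence rates for the Voronoi cut method in biobjective optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Voronoi cut method of Kidd, Lusby and Larsen represents a biobjective nondominated set by repeatedly inserting the worst covered point between two neighbouring points. One might expect a round of insertions into all gaps to halve the coverage error. We show that the worst-case error after $q$ rounds, relative to the ranges of the objectives, is $\Theta(\lambda^{-q})$. For the Manhattan, Euclidean and Chebyshev metrics, $\lambda$ equals $2$, $\sqrt3$ and the golden ratio $\varphi$ on compact connected nondominated sets, and $\varphi$, $1.4851\ldots$ and $\sqrt2$ on arbitrary compact ones. The Manhattan values are essentially known.

Slow convergence is also typical. Under the Euclidean metric the method follows the doubling map at each corner, and on almost every connected polygonal nondominated set with a corner it misses the optimal coverage by a power of the cardinality, which we compute. Always cutting a longest gap restores the optimal worst-case order, with a constant that we determine. Even then, under the Euclidean metric and on almost every such polygonal set, the ratio of sub-coverage error to uniformity level tends to $2$ rather than $1$.

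## 1 Introduction

A decision maker who faces two conflicting objectives can inspect only a few nondominated points, and each point may be expensive to compute. Kidd et al. (2020) showed that equally spaced points are an ideal choice, and proposed the Voronoi cut method to approach this ideal. In their experiments with five and nine points the method came very close to it. In this paper we ask what happens when the method is allowed to continue.

A *front* is a compact set $N\subset\mathbb R^2$ of at least two points, none of which dominates another. We write $y\prec y'$ if $y_1<y'_1$, and denote the first and last points of $N$ by $\hat y^1$ and $\hat y^2$. Distances are $d(y,y')=\|y-y'\|$, where $\|\cdot\|=\|\cdot\|_p$ and $p\in\{1,2,\infty\}$. We put $D=\|\hat y^1-\hat y^2\|_1$ and do not assume that the objectives have equal ranges.

A *representation* is a finite set $R\subseteq N$. Following Sayın (2000), its *coverage error* and *uniformity level* are
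$$\Gamma(R)=\max_{y\in N}\min_{y'\in R}d(y,y'),\qquad \Delta(R)=\min_{y,y'\in R,\ y\ne y'}d(y,y').$$
Every front can be covered with error at most $D/\psi$ by at most $\psi$ points, and a line segment shows that the order $1/\psi$ is best possible. If $|R|$ is odd, $\operatorname{sub}(R)$ consists of the points of $R$ in even positions, and $\Gamma(\operatorname{sub}(R))$ is the *sub-coverage error* of $R$.

Suppose that $\hat y^1,\hat y^2\in R$. A *gap* of $R$ is a pair $(l,r)$ of consecutive points, and its *length* is $d(l,r)$. The gap is *nonempty* if some $z\in N$ satisfies $l\prec z\prec r$. Such a point is *critical* if it maximizes $\min\{d(l,z),d(z,r)\}$, and the maximum is the *critical distance* of the gap. To *cut* a gap is to insert one of its critical points. Ties may be broken arbitrarily.

Kidd et al. (2020) describe two ways of scheduling cuts, both starting from $\{\hat y^1,\hat y^2\}$.

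- The *recursive rule* cuts every nonempty gap in each round, thereby replacing a representation by its super-representation. We write $R_q$ for the result of $q$ rounds, so that $|R_q|\le 2^q+1$.
- The *longest gap rule* cuts one longest nonempty gap at a time. We write $S_\psi$ for its representation of cardinality $\psi$.

They recommend cardinalities $\psi=2^q+1$ in order to keep the gaps balanced. We answer four questions about these rules.

1. *How fast does $\Gamma(R_q)$ decrease in the worst case?* We find the exact rate for all three metrics, on connected and on arbitrary fronts (Theorem 1). In five of the six cases the error is polynomially larger than $1/\psi$. For the Chebyshev metric on finite fronts it can be of order $1/\sqrt\psi$.

2. *Are the slow fronts exceptional?* For $p=2$, almost every connected polygonal front with a corner has error $\psi^{-\kappa+o(1)}$ for an explicit $\kappa<1$ (Theorem 2). For $p=\infty$ we prove a polynomial loss on almost every such front whose slope crosses $-1$ at a corner (Theorem 3).

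3. *Does the longest gap rule avoid this loss?* Its error is at most $3\cdot2^{-1/p}D/\psi$ on every front, and the constant is best possible (Theorem 4).

4. *Does it approach equal spacing at the recommended cardinalities?* For $p=2$ and almost every connected polygonal front with a corner, $\Gamma(\operatorname{sub}(S_\psi))/\Delta(S_\psi)$ tends to $2$ through all odd $\psi$, including $\psi=2^q+1$ (Theorem 5).

Section 2 reviews related results. Section 3 treats the worst case of the recursive rule (Question 1), Section 4 treats polygonal fronts (Question 2), and Section 5 treats the longest gap rule (Questions 3 and 4). Section 6 concludes.

## 2 Review of existing results

A representation is *complete equidistant* if it contains $\hat y^1$ and $\hat y^2$ and all its gaps have the same length. Let $E$ be such a representation, of odd cardinality $\psi$. Kidd et al. (2020, Lemmas 2 and 3) prove that $E$ has maximum uniformity among representations with $\psi$ points, and that $\operatorname{sub}(E)$ has minimum coverage error among those with $(\psi-1)/2$ points. Both optimal values equal the gap length of $E$. Such an $E$ exists on every connected front. There, $\Gamma(\operatorname{sub}(R))/\Delta(R)$ is therefore the product of the approximation ratios of $\operatorname{sub}(R)$ for coverage and of $R$ for uniformity. Their paper gives no a priori bound on the quality of the Voronoi cut method, and we know of no later one.

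When a finite front is given explicitly, optimal coverage and optimal uniformity can each be computed in polynomial time (Vaz et al., 2015). Among insertion methods, the farthest point rule of Gonzalez (1985) is within a factor of two of optimal for both measures. It selects a gap by its critical distance rather than its length, so it differs from both rules above. Pronzato and Zhigljavsky (2023) show that every nested sequence of designs in a compact set of positive volume has $\limsup 2\Gamma/\Delta\ge2$. This leaves room for favourable cardinalities, such as $2^q+1$ on a segment. Theorem 5 concerns a full limit and leaves no such room.

Closest in purpose are the analyses of the sandwich algorithm by Rote (1992) and of the chord algorithm by Daskalakis et al. (2016). Those algorithms approximate a convex curve by line segments and use supporting lines. Their bounds do not apply to coverage by points or to cuts along bisectors.

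The Manhattan case of Theorem 1 is essentially known. For $p=1$, the map $y\mapsto y_1-y_2$ embeds a front isometrically in a line (see, for example, Emmerich et al., 2026), so gaps of a connected front are halved exactly. On a finite front the recursive rule becomes the weight-balancing rule for binary search trees, for which Mehlhorn (1975) found that subtree weights decay at the golden ratio rate. For $p=2,\infty$ lengths are not additive, and the directions of the gaps must be controlled as well.

We control them with a potential function, in the spirit of the adapted norms of Rota and Strang (1960). Section 4 treats an iterated triangle construction as an ergodic map on angles, an idea that Lax (1990) used for pedal triangles.

## 3 Worst-case rates of the recursive rule

For $y\prec y'$, call $(y'_1-y_1,\,y_2-y'_2)$ the *displacement* from $y$ to $y'$. Displacements have positive coordinates and add along the front. Hence
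$$\max\{d(y,y'),d(y',y'')\}<d(y,y'')\qquad\text{if }y\prec y'\prec y''. \tag{1}$$
In particular, if $\hat y^1,\hat y^2\in R$, then $\Gamma(R)$ is the largest critical distance and $\Delta(R)$ is the smallest gap length. The lengths of non-overlapping gaps sum to at most $D$.

**Lemma 1** *Let $z$ be a critical point of the gap $(l,r)$, and let $y\in N$.*

*(i) If $z\prec y\prec r$, then $d(y,r)\le d(l,z)$. If $l\prec y\prec z$, then $d(l,y)\le d(z,r)$.*

*(ii) A point of the gap that is equidistant from $l$ and $r$ is its only critical point. Such a point exists if $N$ is connected.*

**Proof:** If $z\prec y\prec r$, then $\min\{d(l,y),d(y,r)\}\le d(l,z)<d(l,y)$ by criticality and (1). This gives the first claim of (i), and the second is symmetric. Part (ii) follows from (1) and the intermediate value theorem. ∎

We use a parameter $\nu$, equal to $0$ for connected fronts and $1$ for arbitrary fronts. Let $\lambda=\lambda_{p,\nu}$ be the solution in $(1,2]$ of
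$$\lambda^{\nu}(\lambda^2-1)=\|(\lambda,1)\|. \tag{2}$$
Comparing the two sides at $1$ and $2$ shows that a solution exists. It is unique because, after division by $\lambda$, the left side increases and the right side does not. Table 1 lists the values.

| | $\lambda_{p,0}$ | $\log_2\lambda_{p,0}$ | $\lambda_{p,1}$ | $\log_2\lambda_{p,1}$ |
|---|---|---|---|---|
| $p=1$ | $2$ | $1$ | $\varphi$ | $0.694$ |
| $p=2$ | $\sqrt3$ | $0.792$ | $1.4851\ldots$ | $0.571$ |
| $p=\infty$ | $\varphi$ | $0.694$ | $\sqrt2$ | $0.5$ |

*Table 1: Rates and rounded exponents. Here $\varphi=(1+\sqrt5)/2$, and $\lambda_{2,1}^2$ is the real root of $x^3=2x^2+1$.*

Define
$$(\omega_1,\omega_2)=\begin{cases}(1,1),&p=1,\\ (\lambda,1)/\sqrt{\lambda^2+1},&p=2,\\ (1,0),&p=\infty,\end{cases}\qquad\qquad \mu=\frac{\lambda^\nu+\omega_2}{\lambda^{\nu+1}}.$$
For a vector $u\ge0$ with larger coordinate $u^+$ and smaller coordinate $u^-$, put
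$$\Omega(u)=\omega_1u^++\omega_2u^-,\qquad V(u)=u^++\mu u^-,\qquad U(u)=\mu u^++u^-.$$
An *axis vector* of length $a>0$ is one of $(a,0)$ and $(0,a)$.

**Lemma 2** *The following hold for all $u\ge0$.*

*(i) $1/\lambda\le\mu\le1$ and $\lambda^{\nu+1}V(u)=\lambda^\nu U(u)+\Omega(u)$.*

*(ii) $\omega_1\|u\|\le\Omega(u)\le\|u\|$.*

*(iii) If $A$ is an axis vector of length $a$, then $V(u+A)\ge U(u)+a$ and $U(u+A)\ge U(u)+\mu a$.*

*(iv) Let $W\ge0$, and let $\widehat W$ be an axis vector of length at most $\|W\|$ in the direction of a largest coordinate of $W$. Then $\Omega(u+\widehat W)\le\Omega(u+W)$.*

**Proof:** (i) The coefficients of $u^-$ agree by the definition of $\mu$. Since $\lambda\omega_1+\omega_2=\|(\lambda,1)\|$, equation (2) gives
$$\lambda^\nu\mu+\omega_1=\frac{\lambda^\nu+\|(\lambda,1)\|}{\lambda}=\lambda^{\nu+1},$$
so the coefficients of $u^+$ agree too. Subtracting the two coefficient identities yields $(\lambda^{\nu+1}+\lambda^\nu)(1-\mu)=\omega_1-\omega_2\ge0$. The bound $\mu\ge1/\lambda$ follows from $\omega_2\ge0$.

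(ii) Both inequalities are equalities for $p=1,\infty$. For $p=2$ the second is the Cauchy–Schwarz inequality, and the first follows from $\|u\|\le u^++u^-/2\le u^++u^-/\lambda$.

(iii) The functions $V$ and $U$ are the maximum and minimum of the linear forms $u_1+\mu u_2$ and $\mu u_1+u_2$. At $A$, one form equals $a$ and the other equals $\mu a$.

(iv) The function $\Omega$ is the maximum of $\omega_1u_1+\omega_2u_2$ and $\omega_2u_1+\omega_1u_2$. Assume that $\widehat W$ is horizontal, so $W_1\ge W_2$. At $\widehat W$ the first form is at most $\omega_1\|W\|\le\omega_1W_1+\omega_2W_2$, by (ii). The second is at most $\omega_2(W_1+W_2)\le\omega_2W_1+\omega_1W_2$. Thus neither form increases when $W$ is replaced by $\widehat W$. ∎

The next lemma is the main step for disconnected fronts. For $m\ge0$ and axis vectors $A,B$ of lengths $a,b$, define
$$\Phi(A,m,B)=\min\{a+\lambda V(m+B),\ b+\lambda V(m+A)\}.$$
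This potential is symmetric in $A$ and $B$.

**Lemma 3** *Let $\nu=1$, and let $W$ be an axis vector of length $w\ge\max\{a,b,\Omega(m+B)\}$. Then*
$$\Phi(W,m+A,B)\ge\lambda\,\Phi(A,m,B).$$

**Proof:** Put $P=m+A$ and $Q=m+B$. By Lemma 2(i), $\lambda\Phi(A,m,B)=\min\{\alpha_1,\alpha_2\}$, where
$$\alpha_1=\lambda a+\lambda U(Q)+\Omega(Q),\qquad \alpha_2=\lambda b+\lambda U(P)+\Omega(P).$$
The first term of $\Phi(W,P,B)$ is $w+\lambda V(Q+A)$, which is at least $\alpha_1$ by Lemma 2(iii). For the second term $\chi=b+\lambda V(P+W)$ we distinguish three cases.

(a) *$A$ and $B$ are parallel and $a\le b$.* Then $P\le Q$, so $w\ge\Omega(P)$. Since also $w\ge b$,
$$\chi\ge b+\lambda U(P)+(\lambda-1)w+w\ge\alpha_2.$$

(b) *$A$ and $B$ are parallel and $a>b$.* Lemma 2(iii) gives $V(P+W)\ge U(P)+w\ge U(Q)+\mu(a-b)+w$. Using $\Omega(Q)\le w$, we obtain
$$\chi-\alpha_1\ge\lambda(1-\mu)(w-a)+(\lambda\mu-1)(w-b)\ge0.$$

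(c) *$A$ and $B$ are perpendicular.* Of the two linear forms that define $V$, take the one that equals $a$ at $A$. It equals $\mu b$ at $B$, and is at least $\mu w$ at $W$ and at least $U(Q)$ at $Q$. As $P+W=Q-B+A+W$, we get $V(P+W)\ge U(Q)-\mu b+a+\mu w$. Hence
$$\chi-\alpha_1\ge(\lambda\mu-1)(w-b)\ge0.\qquad∎$$

We can now answer the first question.

**Theorem 1** *Let $p\in\{1,2,\infty\}$ and $q\ge1$.*

*(i) Every connected front satisfies $\Gamma(R_q)\le D\lambda^{-q}$ with $\lambda=\lambda_{p,0}$. The supremum of $\Gamma(R_q)/D$ over convex fronts consisting of two line segments is at least $(1-1/\lambda)\lambda^{-q}$.*

*(ii) Every front satisfies $\Gamma(R_q)\le D\lambda^{-q}$ with $\lambda=\lambda_{p,1}$. The supremum of $\Gamma(R_q)/D$ over finite fronts with $|R_q|>2^{q-1}$ is at least $(1-1/\lambda)\lambda^{-q}$.*

**Proof:** *Upper bounds.* Let $y\in N$ have distance $\gamma=\Gamma(R_q)>0$ from $R_q$, and let $G_j$ be the gap of $R_j$ that contains $y$. We rebuild $G_0$ from $G_q$ as a row of displacements, called *pieces*. The row starts with the two pieces into which $y$ divides $G_q$, both of norm at least $\gamma$. Each of the $q$ steps from $G_{j+1}$ to $G_j$ attaches one piece $W$ at one end. The norms of all pieces sum to at most $D$.

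Alongside it we build a *shadow row*, in which each piece $W$ is replaced by an axis vector $\widehat W$ in the direction of a largest coordinate of $W$. The first two shadows have length $\gamma$. Later lengths will be chosen so that $\|\widehat W\|\le\|W\|$. As long as this holds, Lemma 2(ii) and (iv) show that any sum $T$ of pieces and the sum $\widehat T$ of their shadows satisfy
$$\Omega(\widehat T)\le\Omega(T)\le\|T\|. \tag{3}$$

Suppose first that $N$ is connected and $\nu=0$. Let $T$ be the sum of the pieces present before $W$ is attached. Lemma 1(ii) gives
$$\|W\|\ge\|T\|, \tag{4}$$
so by (3) we may give $\widehat W$ the length $\Omega(\widehat T)$. By Lemma 2,
$$V(\widehat T+\widehat W)\ge U(\widehat T)+\Omega(\widehat T)=\lambda V(\widehat T).$$
The value $V(\widehat T)$ is at least $\gamma$ initially and at most $D$ at the end. Hence $\gamma\lambda^q\le D$.

Now let $N$ be arbitrary and $\nu=1$. Before $W$ is attached, let $A$ be the end piece next to it, $B$ the opposite end piece, and $m$ the sum of the remaining pieces. Lemma 1(i), applied to the point that separates $A$ from the rest of the row, gives
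$$\|W\|\ge\|m+B\|.$$
Let $a,b$ be the lengths of $\widehat A,\widehat B$, and give $\widehat W$ the length
$$w=\max\{b,\ \Omega(\widehat m+\widehat B)\}.$$
Then $w\le\|W\|$, by (3) and $b\le\|B\|\le\|m+B\|$.

We also have $w\ge a$. In the first step, $a=b$. If the previous step attached $B$, then $b\ge a$ by the definition of $b$. If it attached $A$, then $a$ was defined by the same formula as $w$, with the same $\widehat B$ and a smaller $\widehat m$.

Lemma 3 therefore applies, and $\Phi(\widehat A,\widehat m,\widehat B)$ grows by a factor of at least $\lambda$ in each step. It starts at $(1+\lambda)\gamma$ and ends at no more than $\lambda D$. Hence again $\gamma\lambda^q\le D$.

*Lower bounds.* For $\rho>1$, let $X_k(\rho)=(\rho^{k+1},\rho^k)$ for even $k$ and $X_k(\rho)=(\rho^k,\rho^{k+1})$ for odd $k$. The difference $X_{k+1}-X_k$ is an axis vector of length $\rho^k(\rho^2-1)$, vertical for even $k$ and horizontal for odd $k$. By (2), this length equals $\|X_{k-\nu}\|$ if $\rho=\lambda$ and exceeds it if $\rho>\lambda$.

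For (i), let $h$ and $v$ be positive unit vectors close to $(1,0)$ and $(0,1)$. Put $T_0=\lambda h+v$, and obtain $T_{k+1}$ from $T_k$ by adding $\|T_k\|v$ for even $k$ and $\|T_k\|h$ for odd $k$. Write $T_k=a_kv+b_kh$. Let $N$ consist of a segment with displacement $a_{q+1}v$, followed by one with displacement $b_{q+1}h$. This front is convex.

Let $J_k$ be the arc that extends $a_k$ before the corner and $b_k$ after it. Then $J_{k+1}$ consists of $J_k$ and a segment, and both have displacements of norm $\|T_k\|$. By Lemma 1(ii) it is cut at their common point. Thus $J_1$ is a gap of $R_q$, and $\Gamma(R_q)\ge\|T_0\|$. As $h$ and $v$ approach the axes, $T_k\to X_k(\lambda)$. Therefore
$$\frac{\|T_0\|}{D}\longrightarrow\frac{\lambda^2-1}{\lambda^{q+1}(\lambda+1)}=(1-1/\lambda)\lambda^{-q}. \tag{5}$$

For (ii), put $T_k=X_k(\rho)+k\varepsilon(1,1)$. If $\rho>\lambda$ is close to $\lambda$ and $\varepsilon>0$ is then chosen small enough, we have
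$$\|T_{k-1}\|<\|T_{k+1}-T_k\|<\|T_k\|\qquad(1\le k\le q). \tag{6}$$
Take points $o\prec z^0\prec\dots\prec z^{q+1}$ such that the displacement from $o$ to $z^k$ is $T_k$. Add the points that divide the segment from $z^q$ to $z^{q+1}$ into $2^{q-1}$ equal parts.

The only critical point of $(o,z^{k+1})$ is $z^k$. Indeed, the first inequality in (6) excludes the earlier points, and the second excludes the added points when $k=q$. The added points are all generated in rounds $2,\dots,q$. So $R_q=N\setminus\{z^0\}$ has more than $2^{q-1}$ points, and $\Gamma(R_q)=\min\{\|T_0\|,\|T_1-T_0\|\}$. As $\varepsilon\to0$ and $\rho\to\lambda$, the ratio $\Gamma(R_q)/D$ tends to the limit in (5). ∎

In terms of the cardinality $\psi$, the worst-case error is thus of order $D\psi^{-\log_2\lambda}$. The rates are the same for fronts with equal objective ranges. To see this, append to an example its mirror image, with the displacements reversed in order and their coordinates exchanged. The first cut is at the junction, so this costs one round and doubles $D$.

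Theorem 1 also determines how many rounds it takes to exhaust an integer front.

**Corollary 1** *Let $\lambda=\lambda_{p,1}$. If $N\subset\mathbb Z^2$, then $R_q=N$ for all $q>\log_\lambda D$. There are such fronts with arbitrarily large $D$ that require $\log_\lambda D-O(1)$ rounds.*

**Proof:** The first claim holds because $\Gamma(R_q)<1$.

For the second, let $(x_{-1},x_0,x_1)=(0,1,2)$. Put $T_k=(x_k,x_{k-1}+1)$ for even $k$, exchange the coordinates for odd $k$, and define $x_{k+1}=x_{k-1}+2+\lfloor\|T_{k-1}\|\rfloor$ for $k\ge1$. All differences $T_{k+1}-T_k$ are positive, and $\|T_{k+1}-T_k\|>\|T_{k-1}\|$ for $k\ge1$. As in the preceding proof, the front $\{o,z^0,\dots,z^q\}$ gains one point per round and needs $q$ rounds.

The numbers $x'_k=x_k+3$ satisfy $x'_{k+1}\le x'_{k-1}+\|(x'_{k-1},x'_{k-2})\|$. By (2), the sequence $\lambda^k$ satisfies this relation with equality. Induction gives $x'_k=O(\lambda^k)$, so $D=O(\lambda^q)$. ∎

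A Voronoi cut computes two candidates: the last nondominated point on one side of the bisector and the first on the other. The method discards one of them, and this accounts for the difference between the two halves of Table 1.

**Corollary 2** *If both candidates are inserted at every cut, then on every front $q$ rounds use fewer than $2^q$ cuts and give coverage error at most $D\lambda_{p,0}^{-q}$.*

**Proof:** No point of $N$ lies between the candidates, so a cut leaves at most two nonempty gaps. Each lies on one side of the bisector. Hence (4) holds, with $T$ the displacement of that gap and $W$ the displacement of the rest of its parent. The proof for $\nu=0$ used connectedness only through (4). ∎

Generating a point on each side of a cut is also a feature of the balanced box method of Boland et al. (2015).

## 4 Typical rates on polygonal fronts

A *polygonal front* is a connected front made of finitely many line segments, with consecutive segments not parallel. Its interior vertices are its *corners*. Bounded nondominated sets of biobjective linear programs are examples. For a fixed number of corners, *almost every* refers to Lebesgue measure on the coordinates of all vertices.

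For $p=1$ every $R_q$ on such a front is complete equidistant, so we consider $p=2,\infty$. Write $\Lambda(R)$ for the largest gap length of $R$. Lemma 1(ii) gives
$$\Gamma(R_q)=\Lambda(R_{q+1}), \tag{7}$$
which tends to zero by Theorem 1. For large $q$, each gap is therefore either straight or a *corner gap*, meaning that its interior contains exactly one corner. Straight gaps are halved exactly.

The displacement of a corner gap is $au+bu'$, where $u,u'$ are the unit displacements along the edges before and after the corner. We call $a$ and $b$ its *legs* and $b/a$ its *shape*. The following lemma lets us disregard null sets of shapes.

**Lemma 4** *Let $Z$ be a Borel set of triples $(u,u',t)$ such that $\{t:(u,u',t)\in Z\}$ is null for each pair $u,u'$. For almost every polygonal front, no corner belongs to any $R_q$, and no corner gap of any $R_q$ has $(u,u',b/a)\in Z$.*

**Proof:** The points of $R_q$ depend continuously on the vertices, so the exceptional fronts form a measurable set. By Fubini's theorem we may fix everything except the length $s$ of the last edge.

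Identify points with their arc length from $\hat y^1$, measured in $\|\cdot\|$. Let $\delta(x,x')$ be their distance, with the sign of $x'-x$. Let $\eta>0$ be the smallest coordinate of any unit edge displacement. We have $\|g+t(1,1)\|\ge\|g\|+t$ for all vectors $g\ge0$ and all $t\ge0$. Hence increasing $x'$ by $t$, or decreasing $x$ by $t$, increases $\delta(x,x')$ by an amount between $\eta t$ and $t$.

The critical point $z$ of $(l,r)$ solves $\delta(l,z)=\delta(z,r)$. So if $l$ does not decrease and $r$ increases by $t$, then $z$ increases by at least $\eta t/2$. By induction, when $s$ increases by $t$, every point of $R_q$ except the first advances by at least $(\eta/2)^qt$.

Now fix $q$, the index of a gap $(l(s),r(s))$ of $R_q$, and a corner $x$. The equation $r(s)=x$ has at most one solution. On the interval where $l(s)<x<r(s)$, the function $(r(s)-x)/(x-l(s))$ has difference quotients at least $(\eta/2)^q/x$. Its inverse is thus Lipschitz, so the preimage of a null set is null. A countable union completes the proof. ∎

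### 4.1 Corners for $p=2$

Let $(l,r)$ be a corner gap with corner $x$, at which the front turns through the angle $\beta\in(0,\pi/2)$. The angles of the triangle $lxr$ at $r$ and $l$ are then $\beta\xi$ and $\beta(1-\xi)$ for some $\xi\in(0,1)$, which we call the *parameter* of the gap. The shape equals $\sin(\beta(1-\xi))/\sin(\beta\xi)$, so null sets of parameters correspond to null sets of shapes. Let $\langle\xi\rangle$ be the distance from $\xi$ to the nearest integer.

**Lemma 5** *Let $p=2$. Cutting a corner gap of length $c$ and parameter $\xi\ne1/2$ produces a straight gap and a corner gap with parameter $2\xi\bmod1$. Both have length $c/(2\cos(\beta\langle\xi\rangle))$.*

**Proof:** By symmetry assume $\xi<1/2$. Then $d(l,x)<d(x,r)$, so the critical point $z$ lies strictly between $x$ and $r$. The triangle $lzr$ is isosceles with base $c$ and base angles $\beta\xi$, which gives the lengths. Its exterior angle at $z$ is $2\beta\xi$, and this is the angle of the triangle $lxz$ at $z$. ∎

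If $\xi$ is not a dyadic rational, the corner gap after $n$ further rounds therefore has length
$$c_n=c_0\prod_{i=0}^{n-1}\frac1{2\cos(\beta\langle2^i\xi\rangle)}. \tag{8}$$

**Theorem 2** *Let $p=2$. Almost every polygonal front with at least one corner satisfies*
$$\Gamma(R_q)=|R_q|^{-\kappa(\beta)+o(1)}\quad(q\to\infty),\qquad\text{where}\quad\kappa(\beta)=\frac2\beta\int_0^{\beta/2}\log_2(2\cos\theta)\,d\theta<1$$
*and $\beta$ is the largest turning angle of the front.*

**Proof:** By Borel's normal number theorem, $(2^i\xi)_{i\ge0}$ is equidistributed modulo $1$ for almost every $\xi$. By Lemma 4 we may assume that no corner is generated and that every corner gap has such a parameter. At a corner with angle $\beta'$, equation (8) then gives $-\frac1n\log_2c_n\to\kappa(\beta')$.

Choose $q_0$ so that every gap of $R_{q_0}$ is straight or a corner gap. The descendants in $R_q$ of its straight gaps have length $O(2^{-q})$. A straight gap that is split off later starts with the same length as the accompanying corner gap, and afterwards shrinks at least as fast. Since $\kappa$ is decreasing and less than $1$, it follows that $\Lambda(R_q)=2^{-\kappa(\beta)q+o(q)}$. Now use (7) and $|R_q|=2^q+1$. ∎

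As $\beta\to\pi/2$, the exponent tends to $2G/(\pi\ln2)=0.841\ldots$, where $G$ is Catalan's constant. The worst-case rate $\sqrt3$ of Theorem 1 corresponds to the same limit and the periodic parameter $\xi=1/3$.

### 4.2 Corners for $p=\infty$

If all edges have slope below $-1$, or all have slope above $-1$, Chebyshev distances add along the front and every $R_q$ is complete equidistant. Call a corner *crossing* if one of its edges has slope below $-1$ and the other has slope above $-1$. At such a corner,
$$K=2+\|u+u'\|_\infty<4.$$

**Theorem 3** *Let $p=\infty$. For almost every polygonal front and each of its crossing corners,*
$$\Gamma(R_q)\ge|R_q|^{-\frac12\log_2K-o(1)}\qquad(q\to\infty).$$

**Proof:** Put $c(a,b)=\|au+bu'\|_\infty$. A corner gap with unequal legs is cut on its longer leg. By Lemma 1(ii), the old pair of legs is recovered from the new pair by one of the maps
$$(a,b)\mapsto(a+c(a,b),\,b),\qquad (a,b)\mapsto(a,\,b+c(a,b)).$$
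The function $c$ is the maximum of two linear forms with positive coefficients. Where it equals the form $\sigma_1a+\sigma_2b$, the two maps have determinants $1+\sigma_1$ and $1+\sigma_2$, whose sum is at most $2+c(1,1)=K$. So the pairs whose successor lies in a measurable set $E$ have area at most $K\operatorname{area}(E)$.

Let $(a_n,b_n)$ be the $n$-th successor of $(a,b)$. The pairs with $a_n+b_n\le\rho^{-n}$ have area at most $K^n\rho^{-2n}$, which is summable for every $\rho>\sqrt K$. By the Borel–Cantelli lemma, the pairs for which all successors exist and
$$\liminf_{n\to\infty}(a_n+b_n)^{1/n}<K^{-1/2}$$
form a null set. This set is invariant under scaling, so its shapes form a null set too. By Lemma 4, almost every front avoids these shapes and has no generated corner. Finally, $c(a_n,b_n)\ge(a_n+b_n)/2$, and (7) gives the claim. ∎

## 5 The longest gap rule

Under the recursive rule, many points are spent on gaps that are already short. The longest gap rule avoids this, although on a disconnected front it may still insert points that barely improve the coverage. The next theorem measures this waste.

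**Theorem 4** *For $p\in\{1,2,\infty\}$, every front and every $\psi$ with $2\le\psi\le|N|$,*
$$\Gamma(S_\psi)\le3\cdot2^{-1/p}\,\frac D\psi,$$
*where $1/\infty=0$. The constant cannot be reduced, even for finite fronts and arbitrarily large $\psi$.*

**Proof:** Assume $S_\psi\neq N$, and let $\tau$ be the length of the gap to be cut next. This gap and the $\psi-2$ gaps already cut form a rooted binary tree with $\psi-1$ nodes. Every node is a nonempty gap of length at least $\tau$.

Suppose that the tree has $n_0$ leaves. Then $n_0-1$ nodes have two children, and at most $n_0$ nodes have a leaf as their only child. If $n_1$ nodes remain, then $\psi\le3n_0+n_1$.

Consider one of these $n_1$ nodes, $(l,r)$, cut at $z$. By symmetry let its only child be $(z,r)$, cut at $z'$. We claim that the unused part $(l,z)$ has length at least $\tau/2$. Lemma 1(i) gives $d(z',r)\le d(l,z)$, which proves the claim if $(z',r)$ is a node. Otherwise $(z,z')$ is a node, and so contains some $y\in N$. Lemma 1(i) and (1) then give
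$$d(z,y)\le d(z',r)\le d(l,z),\qquad d(y,z')\le d(y,r)\le d(l,z).$$
Hence $\tau\le d(z,z')\le2d(l,z)$, as claimed.

The leaves and these unused parts do not overlap, so $(n_0+n_1/2)\tau\le D$. Consequently
$$\tau\le3D/\psi. \tag{9}$$
The critical distance of a nonempty gap of $S_\psi$ is at most half its Manhattan length, and hence at most $2^{-1/p}\tau$. This proves the bound.

For sharpness, fix a positive unit vector $h$ and a small $\varepsilon>0$. A *comb of order $j$* lies on a segment with displacement $2^jh$. It consists of the points at integer distances from the start, together with the two points at distance $\varepsilon$ from the ends of each unit interval. Cutting a comb first yields the integer points and then the others, and every gap cut in this process has length at least $1-\varepsilon$.

Choose $s$ with $\|(s+\varepsilon,s+\varepsilon)\|=1-2\varepsilon$. Start with four points whose consecutive displacements are
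$$(s,\varepsilon),\qquad(\varepsilon,s),\qquad2^ih-(s+\varepsilon,s+\varepsilon),$$
where $i$ is so large that the last vector is positive and has norm at least $1$. The critical point of this block is its third point. Append combs of orders $i,i+1,\dots,n-1$. Each comb has the same displacement as everything before it, so successive cuts separate the combs from one another and from the block.

The second point of the block then lies in a gap of length $1-2\varepsilon$, and is the last point of the front to be generated. Just before that,
$$\psi=3(2^n-2^i)+3,\qquad\Gamma(S_\psi)=\|(s,\varepsilon)\|,\qquad D=2^n\|h\|_1.$$
Letting $n\to\infty$, and then $\varepsilon\to0$ and $h\to(1,0)$, gives $\psi\,\Gamma(S_\psi)/D\to3\cdot2^{-1/p}$. ∎

On a line segment, $\Gamma(\operatorname{sub}(S_\psi))/\Delta(S_\psi)=1$ whenever $\psi=2^q+1\ge3$. Our last result shows that a single corner typically removes the advantage of these cardinalities in the limit.

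**Theorem 5** *On every connected front, $\Gamma(\operatorname{sub}(S_\psi))\le2\Delta(S_\psi)$ for all odd $\psi\ge3$. If $p=2$, then for almost every polygonal front with at least one corner,*
$$\lim_{\psi\to\infty,\ \psi\text{ odd}}\frac{\Gamma(\operatorname{sub}(S_\psi))}{\Delta(S_\psi)}=2.$$

**Proof:** On a connected front critical points are unique, so both rules draw their gaps from the same infinite binary tree. Let $\tau=\Lambda(S_\psi)$. All gaps of this tree that are longer than $\tau$ have been cut, and none that is shorter has been cut. By Lemma 1(ii) and the triangle inequality, each part of a cut gap has at least half its length, so $\Delta(S_\psi)\ge\tau/2$. Every gap of $S_\psi$ has an endpoint in $\operatorname{sub}(S_\psi)$, so $\Gamma(\operatorname{sub}(S_\psi))\le\tau$. This proves the first claim.

Now let $p=2$. By Lemma 4, almost every polygonal front with a corner has a corner gap whose parameter $\xi$ has a dense orbit under doubling. Let $\beta$ be its turning angle. By Lemma 5, the tree contains straight gaps of all the lengths $c_1,c_2,\dots$ in (8).

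We first show that the numbers $\log_2c_n$ are dense modulo $1$. With the continuous function $g(\xi)=-\log_2\cos(\beta\langle\xi\rangle)$,
$$\log_2c_n\equiv\log_2c_0+\sum_{i<n}g(2^i\xi)\pmod1.$$
For $\xi_j=1/(2^j+1)$ we have $2^j\xi_j\equiv-\xi_j$, so the sequence $g(2^i\xi_j)$ has period $j$. Put $\theta=\beta\xi_j$. By the double angle formula, the sum over a period is
$$F_j=\log_2\frac{2^j\sin\theta}{\sin(2^j\theta)}.$$
These numbers tend to $\log_2(\beta/\sin\beta)$. They are strictly smaller than this limit, because $\sin\theta<\theta$, $2^j\theta<\beta$, and $x/\sin x$ increases on $(0,\pi)$. They therefore take infinitely many values in a bounded interval.

Given $\varepsilon>0$, some $F_j$ is thus irrational or has reduced denominator greater than $1/\varepsilon$. Finitely many of its positive multiples meet every open arc of length $\varepsilon$ in $\mathbb R/\mathbb Z$. The dense orbit of $\xi$ follows that of $\xi_j$ for any prescribed number of steps and to any prescribed accuracy. Hence the numbers $\log_2c_n$ meet every open arc of length $2\varepsilon$, and density follows.

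Now fix $\varepsilon\in(0,1)$. Choose finitely many straight gaps of the tree such that the binary logarithms of their lengths meet every open arc of length $\varepsilon$. By (9), they are all longer than $8\tau$ once $\psi$ is large. Two of them have lengths $2^it$ and $2^{i'}t'$, with $i,i'$ integers and
$$2^{-\varepsilon}\tau<t<\tau,\qquad\tau/2<t'<2^{\varepsilon}\tau/2.$$
In $S_\psi$ they are divided into gaps of length exactly $t$ and $t'$, respectively. Thus $\Delta(S_\psi)\le t'$. Moreover, some point in an odd position has both neighbours at distance $t$, so $\Gamma(\operatorname{sub}(S_\psi))\ge t$. The ratio is therefore at least $2^{1-2\varepsilon}$ for all large odd $\psi$. ∎

By the duality recalled in Section 2, on these fronts at least one of $S_\psi$ and $\operatorname{sub}(S_\psi)$ misses its optimum by a factor of at least $\sqrt2-o(1)$.

Euclidean cuts commute with similarities of the plane. By Fubini's theorem, Theorems 2 and 5 therefore also hold for almost every polygonal front with a corner and with $\hat y^1=(0,1)$ and $\hat y^2=(1,0)$, the normalization of Kidd et al. (2020). We have not proved Theorem 3 under that normalization.

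## 6 Conclusion

We have determined the worst-case convergence rate of the Voronoi cut method under both scheduling rules and all three standard metrics. For the recursive rule the six rates are the roots of a single equation, (2), and only the Manhattan metric on connected fronts gives the expected rate of two per round. Under the Euclidean metric, one corner in general position already causes a polynomial loss.

These asymptotic results are compatible with the good performance reported for five and nine points. For larger representations they identify two ways to secure the optimal worst-case order $D/\psi$. One is to cut a longest nonempty gap first. The other, which allows all gaps to be processed in parallel, is to use Manhattan cuts and keep both candidates. Since $\|\cdot\|_p\le\|\cdot\|_1$, the latter works whichever of the three metrics measures coverage.

For the Chebyshev metric, the exact typical exponent and the analogue of the limit in Theorem 5 remain open.
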